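# Sparse Discriminant Analysis and Regression under Arbitrary Covariance: Random Signs Beat Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient methods for sparse linear discriminant analysis (LDA) and sparse regression reach the fast rate $1/n$ only under conditions on the covariance. When the covariance and the support are arbitrary, the known estimators with this rate take time $p^{\Omega(s)}$, where $p$ is the dimension and $s$ the sparsity. We show that time $p^{\widetilde O(\sqrt s)}$ suffices in Gaussian models if the nonzero coefficients have random signs. No eigenvalue, incoherence or irrepresentable condition is used. The squared prediction error is $\widetilde O(s^5\log p/n)$ for multiclass LDA with unknown covariance and bounded discriminant directions. For regression with unit noise it is $\widetilde O(s^2\log p/n)$ under a Gaussian design with enough samples, and $\widetilde O(s^{3/2}\log p/n)$ under a fixed design. Here $\widetilde O$ hides powers of $H$, the logarithm of the signal-to-noise ratio. For arbitrary signs, we attain the minimax regression rate up to logarithmic factors in time $p^{s/2+o(s)}$, provided $H=o(\log p)$ and $H\le s^{1/4}$. The estimators need not be sparse and do not run in polynomial time.

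## 1 INTRODUCTION

Linear discriminant analysis is a basic tool for high-dimensional classification. An observation from Class $k\in\{1,\dots,K\}$ has law $\mathcal N(\mu_k,\Sigma)$, and the Bayes rule uses the directions $\theta_k^*=\Sigma^{-1}(\mu_k-\mu_1)$. When these directions are $s$-sparse, they can be estimated by convex programs [Cai and Liu, 2011, Mai et al., 2019]. Bao et al. [2022] carried this approach to distributed systems, with and without Byzantine machines.

These guarantees restrict the correlations among the features. Bao et al. [2022] bound the eigenvalues of $\Sigma$ away from zero and infinity, and add an irrepresentable condition for support recovery. Such conditions are hard to justify for pixels or gene expression levels.

The restriction is computational in origin. In sparse regression, exhaustive search over supports has squared prediction error $O(s\log p/n)$ for every design, which is the minimax rate [Raskutti et al., 2011]. It costs about $p^s$ operations. The lasso is efficient, but on some designs its error decays only as $n^{-1/2}$ [Zhang et al., 2017].

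A classical way to exclude adversarial instances is to give the coefficients random signs [Candès and Plan, 2009]. This makes constant accuracy easy, but it does not give the lasso a fast rate (Remark 3.1). We ask whether it lets some other method avoid exhaustive search, for every covariance and every support.

### 1.1 OUR CONTRIBUTIONS

1. For multiclass LDA with unknown covariance and random signs, we obtain squared error $\mathrm{poly}(s)\log p/n$, up to logarithmic factors, in time $p^{\widetilde O(\sqrt s)}$.

2. For regression with Gaussian noise and random signs, we obtain a trade-off. On a fixed design, multiplying the minimax risk by $\gamma\in[1,\sqrt s]$ divides the exponent of exhaustive search by $\gamma$, up to logarithmic factors. On a Gaussian design with unknown covariance, the risk is multiplied by $\gamma^2$.

3. In regression, the exceptional sign patterns can be made exponentially rare. They can be removed altogether in time $p^{s/2+o(s)}$ when the logarithm of the signal-to-noise ratio is $o(\log p)$ and at most $s^{1/4}$.

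4. We deduce support recovery under a beta-min condition, with no irrepresentable condition. For known covariance we also obtain a one-round Byzantine-tolerant procedure.

### 1.2 RELATED WORK

The closest work is Chandrasekaran et al. [2025]. They allow any design and run in polynomial time, but assume a uniformly random support and obtain an error of order $n^{-1/2}$. Candès and Plan [2009] obtain a fast rate under random signs, a random support and an incoherent design. Kelner et al. [2021, 2023] treat structured ill-conditioned covariances. For arbitrary covariance and constant sparsity, Kelner et al. [2023] save a polynomial factor over exhaustive search. We know of no published algorithm with time $p^{o(s)}$ and error $\mathrm{poly}(s,\log p)/n$ for every design and support, even under random signs.

Several hardness results concern worst-case coefficients and algorithms that must output a sparse vector [Zhang et al., 2014, Foster et al., 2015, Lin et al., 2026]. They do not apply to our estimators.

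Our proof uses the Poincaré inequality on the cube [Efron and Stein, 1981], matching pursuit [Mallat and Zhang, 1993], and the cloning of Gaussian observations [Nemirovski, 2000]. The square-root speed-up comes from an orthogonality argument modeled on conjugate gradient methods [Nemirovski and Yudin, 1983]. The new step is to apply that argument to the error of an estimator, viewed as a function of the unknown signs.

### 1.3 NOTATION

We write $\langle b,b'\rangle_\Sigma=b^\top\Sigma b'$ and $|b|_\Sigma^2=\langle b,b\rangle_\Sigma$. In LDA, $|\widehat\theta-\theta^*|_\Sigma^2$ is the within-class variance of the error in the discriminant score. In regression it is the prediction error. For a random vector $f$, let $\|f\|^2=\mathbb E|f|_\Sigma^2$. For a random scalar, $\|\cdot\|$ is the usual $L^2$ norm.

We fix a failure probability $\eta\in(0,1)$. Constants $C$ depend only on $\eta$ and $K$ and may change between lines. Running times count arithmetic operations, with convex quadratic programs solved at polynomial cost.

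## 2 MODELS AND ALGORITHMS

We estimate an $s$-sparse vector $\theta^*\in\mathbb R^p$ with $\|\theta^*\|_2\le A$. The numbers $s$, $A$ and $\sigma_0>0$ are known. There are three models.

- **Model F.** The matrix $\Sigma$ is known, and we observe $d^0\sim\mathcal N(\Sigma\theta^*,\sigma_0^2\Sigma/n)$. This covers regression on a fixed design $X$, with $\Sigma=X^\top X/n$ and $d^0=X^\top y/n$. It also covers LDA with known covariance.
- **Model R.** We observe $n$ independent pairs $(x,y)$, where $x\sim\mathcal N(0,\Sigma)$ and $y\mid x\sim\mathcal N(x^\top\theta^*,\sigma_0^2)$. The matrix $\Sigma$ is unknown.
- **Model D.** We observe $n$ samples from each class of an LDA model with unknown $\Sigma$. Each direction $\theta^*=\theta_k^*$ is estimated from the $n$ differences between Class $k$ and Class 1, which have law $\mathcal N(\Sigma\theta^*,2\Sigma)$. Here we set $\sigma_0=1$ and take $A\ge1$.

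For an integer $1\le\ell\le s$, equal to $1$ in Model D, put
$$H=\lceil\log_2(2+nA^2/\sigma_0^2)\rceil,\quad L=\log p+H,\quad T=\lceil13\sqrt{Hs/\ell}\,\rceil,\quad R=T^4 .$$

The data are arranged in independent *blocks* $(d,\widehat\Sigma)$, where
$$d=\Gamma\theta^*+\nu\,\Gamma^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I_p)\text{ independent of }\widehat\Sigma. \tag{2.1}$$
We call $\nu$ the *noise level*. In Model F, $\Gamma=\widehat\Sigma=\Sigma$. In the other models, $\widehat\Sigma$ is the second-moment matrix of $m$ independent $\mathcal N(0,\Sigma)$ vectors, with $\Gamma=\widehat\Sigma$ in Model R and $\Gamma=\Sigma$ in Model D. Section A.3 constructs the blocks. An *estimator* is a function $F(\boldsymbol d)$ of the list $\boldsymbol d$ of vectors $d$. It may also use the matrices $\widehat\Sigma$ and auxiliary randomness.

The idea is as follows. Suppose we guess a relevant coordinate and its coefficient. We can then modify the data as if its sign had been flipped, and run $F$ again. After correcting for the known flip, the difference of the two estimates equals the difference of their unknown errors. Under random signs, some of these differences must correlate with the error itself. We therefore try all guesses and use the resulting differences as new features.

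Let $\mathcal G$ be the set of multiples of $\delta=\eta\sigma_0/(s\sqrt n)$ in $[-4A,4A]$. We use a set $\mathcal U$ of *moves*, each with a vector $v_u$. In Models F and R, the $v_u$ are all $\ell$-sparse vectors with entries in $\mathcal G$. In Model D, a move is a pair $u=(j,h)$ with $h\in\mathcal G\setminus\{0\}$, and $v_u=(h/\Sigma_{jj})e_j$. The set $\mathcal U$ always contains a null move $0$, with $v_0=0$.

**Operation 1** (Shift). *Let the data have noise level $\nu$. Given $\rho\in(0,1)$, put $\tau=\nu(\rho^{-2}-1)^{1/2}$ and*
$$(\mathsf S_uF)(\boldsymbol d)=\frac1R\sum_{i=1}^R\big\{F(\boldsymbol d+\boldsymbol W_{u,i})-\widehat v_{u,i}\big\}.$$
*For each $u$, the pairs $(\boldsymbol W_{u,i},\widehat v_{u,i})$ are fresh and i.i.d. in $i$. The list $\boldsymbol W_{u,i}$ has one independent $\mathcal N(\Gamma v_u,\tau^2\Gamma)$ entry for each block. We require $\mathbb E\widehat v_{u,i}=v_u$, $\|\widehat v_{u,i}-v_u\|\le\tau$ and $\widehat v_{0,i}=0$. Dependence across different moves is allowed.*

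Thus $F$ is called at noise level $\nu/\rho$. In Models F and R, both $\Gamma$ and $v_u$ are known, so the shift is immediate. Section A.3 implements it in Model D without knowing $\Sigma$.

**Operation 2** (Fit). *Take a vector $b$ and a finite set $\Phi\subset\mathbb R^p$. Elements of $\Phi$ with zero seminorm are ignored.*

*In Model F, use one fresh block at noise level $\nu$, and put $\lambda=2\nu\sqrt{\log(2p|\Phi|)}$. Return a minimizer of*
$$\tfrac12|b'|_\Sigma^2-d^\top b'+\lambda\|w\|_1\quad\text{over}\quad b'=b+\sum_{\phi\in\Phi}w_\phi\,\phi/|\phi|_\Sigma .$$

*In Models R and D, draw a geometric variable $I\ge1$ with mean $T$, and perform $I$ steps, each on a fresh block. A step selects the $\phi\in\Phi$ that maximizes $|\phi^\top(d-\widehat\Sigma b)|/|\phi|_{\widehat\Sigma}$ and sets*
$$b\leftarrow b+\frac{\phi^\top(d-\widehat\Sigma b)}{|\phi|_{\widehat\Sigma}^2}\,\phi .$$

---

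**Algorithm 1:** Estimation by sign resampling

**Input:** Blocks at noise level $\sigma$, and the parameters above.

Let $F$ be the zero estimator.

**for** epochs $e=1,\dots,H$ **do**

- Set $G\leftarrow F$.
- **for** $t=1,\dots,T-1$, with $\rho^{-2}=1+1/(HT)$, **do**
  - $\Phi\leftarrow\{\mathsf S_uF-\mathsf S_0F,\ \mathsf S_uG-\mathsf S_0G:u\in\mathcal U\}$;
  - $F\leftarrow\mathrm{Fit}(\mathsf S_0F,\Phi)$;
  - $G\leftarrow(t\,\mathsf S_0G+F)/(t+1)$.
- Put $G^{\rm odd}(\boldsymbol d)=\{G(\boldsymbol d)-G(-\boldsymbol d)\}/2$, and set $F\leftarrow\mathsf S_0G^{\rm odd}$ with $\rho^2=1/2$.

**Output:** $\widehat\theta=F(\boldsymbol d)$.

---

Each assignment defines a new function from earlier ones, and the output is evaluated recursively. The randomness of each assignment is drawn once and shared by all recursive calls. The noise level of each call is determined backward from the final level $\sigma$.

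A step makes at most $2R|\mathcal U|$ calls to the preceding pair $(F,G)$. Since $|\mathcal G|\le Cs2^{H/2}$, we have $\log(2R|\mathcal U|)\le C\ell L$. There are $HT$ steps, so the running time is at most
$$\mathrm{poly}(n,p)\exp\big(C\sqrt{s\ell}\,H^{3/2}L\big). \tag{2.2}$$

## 3 THEORETICAL RESULTS

We use two conditions.

(**C1**) The coefficients are $\theta_j^*=a_j\varepsilon_j$ for $j\in S$ and zero elsewhere. The matrix $\Sigma$, the set $S$ of size $s$, and the magnitudes $a_j\ge0$ are fixed. The signs $\varepsilon_j$ are independent and uniform.

(**C2**) We have $\sum_ja_j^2\le A^2$ and $\max_j\Sigma_{jj}\le2$. In Model D, also $\min_j\Sigma_{jj}\ge1/2$.

Condition (**C2**) fixes scales and leaves the correlations unrestricted. In Model D both conditions are imposed on each direction, and the signs of different directions may be dependent. Unless stated otherwise, probabilities are over the signs, the data and the algorithm. All proofs are in Appendix A.

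### 3.1 ESTIMATION ERROR BOUND

**Theorem 3.1.** *Suppose that (**C1**) and (**C2**) hold in Model D. In time $\mathrm{poly}(n,p)\exp(C\sqrt s\,H^{3/2}L)$, one can compute estimators such that, with probability at least $1-\eta$,*
$$\max_{2\le k\le K}|\widehat\theta_k-\theta_k^*|_\Sigma^2\le\frac{CA^2s^5LH^9}{n}.$$

For bounded $A$ we have $H=O(\log n)$. The dependence on $p$ is logarithmic, so the dimension may grow exponentially in a power of $n$. The exponent of $s$ improves when the shift can be computed directly.

**Theorem 3.2.** *Suppose that (**C1**) and (**C2**) hold, and let $1\le\gamma\le\sqrt s$. In Model R, assume also $n\ge C\gamma^2sLH^4$. In time $\mathrm{poly}(n,p)\exp(C(s/\gamma)H^{3/2}L)$, one can compute $\widehat\theta$ such that, with probability at least $1-\eta$,*
$$|\widehat\theta-\theta^*|_\Sigma^2\le\frac{C\sigma_0^2sL}{n}\times\begin{cases}\gamma H^{7/2},&\text{Model F},\\ \gamma^2H^4,&\text{Model R}.\end{cases} \tag{3.1}$$

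The choice $\gamma=\sqrt s$ gives time $p^{\widetilde O(\sqrt s)}$. The signal strength $A$ enters only through its logarithm. The next result reduces or removes the exceptional set of signs.

**Theorem 3.3.** *Keep the other assumptions of Theorem 3.2, but let the sign vector be fixed. Then (3.1) can be achieved with probability at least $1-\eta$ over the data and the algorithm in each of the following cases.*

*(a) For all but an $e^{-x}$ fraction of the sign vectors, where $x\ge1$, with the running time multiplied by $\exp(C\sqrt{sx}\,L)$.*

*(b) For every sign vector, with the running time multiplied by $(Cp\,2^{H/2})^{\lceil s/2\rceil}$.*

Part (b) is a worst-case statement. Let $s\to\infty$, $n\le\mathrm{poly}(p)$, $H\le s^{1/4}$ and $H=o(\log p)$, and take $\gamma=H^{3/2}\log s$. Then (3.1) is the minimax rate up to logarithmic factors. It is attained in time $p^{o(s)}$ for all but an $\exp(-s/\gamma^2)$ fraction of the signs, and in time $p^{s/2+o(s)}$ for all of them.

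Now consider the distributed setting of Bao et al. [2022]. A master and $M$ local machines each hold $n$ samples with balanced classes, $N=n(M+1)$, and at most $\alpha M$ local machines send arbitrary messages.

**Corollary 3.1.** *Suppose that $\Sigma$ and $\alpha\le1/4$ are known, and that each direction satisfies (**C1**) and (**C2**). Define $H$ and $L$ with $N$ in place of $n$ and $\sigma_0=1$. After one round with $Kp$ numbers per machine, the master can compute, in time $\mathrm{poly}(N,p)\exp(C\sqrt s\,H^{3/2}L)$, estimators that satisfy*
$$\max_k|\widehat\theta_k-\theta_k^*|_\Sigma^2\le Cs^{3/2}LH^{7/2}\Big(\frac1N+\frac\alpha n\Big)$$
*with probability at least $1-\eta$.*

The dependence on $\alpha$ is weaker than the $\alpha^2/n$ that Bao et al. [2022] obtain for well-conditioned $\Sigma$.

**Remark 3.1.** Random signs do not repair $\ell_1$ penalization, as an example in the spirit of Zhang et al. [2017] shows. In Model F, take $\sigma_0=1$, $p=n+2$, and $\Sigma=I_p$ except for $\Sigma_{12}=\Sigma_{21}=1-n^{-1/2}$. Let $S=\{1,2\}$ and $a_1=a_2=1$. Condition on opposite signs, and let $b$ minimize $\frac12|b|_\Sigma^2-b^\top d^0+\lambda\|b\|_1$.

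If $\lambda\le n^{-1/2}$, the null coordinates contribute a squared error of constant order. If $b$ misses a true sign, the squared error is at least $\lambda_{\min}(\Sigma)=n^{-1/2}$. Otherwise, optimality gives $\langle\theta^*,\theta^*-b\rangle_\Sigma=2\lambda+O_{\mathbb P}(n^{-3/4})$, while $|\theta^*|_\Sigma^2=2n^{-1/2}$. So the squared error is at least of order $n^{-1/2}$ for every $\lambda$.

### 3.2 SUPPORT RECOVERY

Suppose that $\Sigma$ is invertible. Put $\omega^2=\max_j(\Sigma^{-1})_{jj}$ and $a_{\min}=\min_{j\in S}a_j$.

**Corollary 3.2.** *Let $\epsilon^2$ be any of the error bounds above, and suppose that $a_{\min}>2\omega\epsilon$. On the event that the bound holds, the $s$ entries of $\widehat\theta$ largest in absolute value identify $S$ and its signs.*

*In particular, consider Model R without noise, under (**C1**) and (**C2**), with $\omega$ and $a_{\min}>0$ known. Define $H$ and $L$ using $\sigma_0=a_{\min}/(3\omega)$. If $n\ge Cs^2LH^4$, then $\theta^*$ is recovered exactly with probability at least $1-\eta$, in time $\mathrm{poly}(n,p)\exp(C\sqrt s\,H^{3/2}L)$.*

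The sample size for exact recovery is thus polylogarithmic in $1/\lambda_{\min}(\Sigma)$.

## 4 CONCLUSIONS

Under random signs, fast rates for sparse LDA and regression need neither covariance conditions nor exhaustive search. The exponent of the search falls from $s$ to about $\sqrt s$, at a polynomial cost in $s$ in the risk. The algorithm is not practical, and we report no experiments. We have not obtained polynomial time, the optimal power of $s$ for LDA, or the optimal dependence on the Byzantine fraction.

## A PROOFS

In Sections A.1 and A.2 we assume that blocks are unlimited, that Operation 1 is available, and that every change of at most $\ell$ signs changes $\theta^*$ by some $v_u$. Section A.3 removes these assumptions. Put $q=\log(4p|\mathcal U|)$. We also assume
$$m\ge CHT^2q\ \text{ in Models R and D},\qquad m\sigma^2\ge A^2\ \text{ in Model D}. \tag{A.1}$$

### A.1 THE TWO OPERATIONS

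The *residual* of an estimator $F$ is $\theta^*-F(\boldsymbol d)$, where $\boldsymbol d$ follows (2.1) at the noise level at which $F$ is called. It is a function $f(\varepsilon,\xi,Z)$. Here $\xi$ collects the standard Gaussian noises of the blocks, and $Z$ collects the matrices $\widehat\Sigma$ and all auxiliary randomness. The three arguments are independent.

Obtain $\varepsilon'$ from $\varepsilon$ by resampling a uniformly chosen set of $\ell$ signs. Keeping $\xi$ and $Z$ unchanged, define
$$\mathcal D(w,f)=\mathbb E\langle w(\varepsilon),f(\varepsilon)-f(\varepsilon')\rangle_\Sigma,\qquad \mathcal D(f)=\mathcal D(f,f)=\tfrac12\|f(\varepsilon)-f(\varepsilon')\|^2 .$$
The form $\mathcal D$ is symmetric. Resampling multiplies a nonconstant Walsh character by the probability that the chosen set misses its support, which lies in $[0,1-\ell/s]$. Hence both $\mathcal D(f)$ and $\|f\|^2-\mathcal D(f)$ are nonnegative quadratic forms, and
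$$\|f-\mathbb E_\varepsilon f\|^2\le(s/\ell)\,\mathcal D(f). \tag{A.2}$$

Let $U_\rho f=\mathbb E_{\xi'}f(\varepsilon,\rho\xi+\sqrt{1-\rho^2}\,\xi',Z)$, where $\xi'$ is an independent copy of $\xi$. This operator is a contraction and commutes with $\mathbb E_\varepsilon$. By the Hermite expansion, $\|U_\rho f\|\le\rho\|f\|$ whenever $\mathbb E_\xi f=0$.

**Lemma A.1.** *Let $f$ and $\tilde f$ be the residuals of $F$ and $\mathsf S_0F$, and let $u$ be the move from $\varepsilon$ to $\varepsilon'$. Then*

1. $0\le\mathcal D(f)-\mathcal D(\tilde f)\le\|f\|^2-\|\tilde f\|^2$;
2. $\|\tilde f\|^2\le\|U_\rho f\|^2+\|f\|^2/R$;
3. $\big\|(\mathsf S_uF-\mathsf S_0F)-\{\tilde f(\varepsilon)-\tilde f(\varepsilon')\}\big\|\le(2\|f\|+\tau)/\sqrt R$.

*Proof.* The function $\tilde f$ is the average of $R$ functions $f(\varepsilon,\rho\xi+\sqrt{1-\rho^2}\,\xi_i',Z)$. Each has the same norm and the same value of $\mathcal D$ as $f$. Convexity of the two quadratic forms gives part 1.

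Given $\varepsilon$, $\xi$ and the earlier randomness, the summands are independent with mean $U_\rho f$. This gives part 2, and also $\|\tilde f-U_\rho f\|\le\|f\|/\sqrt R$.

The data $\boldsymbol d+\boldsymbol W_{u,i}$ have the form (2.1) with signs $\varepsilon'$. Therefore
$$\theta^*-\mathsf S_uF=\frac1R\sum_if\big(\varepsilon',\rho\xi+\sqrt{1-\rho^2}\,\xi'_{u,i},Z\big)+\frac1R\sum_i(\widehat v_{u,i}-v_u).$$
Condition also on $\varepsilon'$, which fixes $u$. Since $\varepsilon'$ is uniform, the same variance calculation puts this expression within $(\|f\|+\tau)/\sqrt R$ of $U_\rho f(\varepsilon')$ in $L^2$. The triangle inequality gives part 3. ∎

For the current set $\Phi$, write $c(r)=\max_{\phi\in\Phi}|\langle r,\phi\rangle_\Sigma|/|\phi|_\Sigma$, with $0/0=0$. Note that $c(r)\le|r|_\Sigma$.

**Lemma A.2.** *Let $r$ and $r^+$ be the residuals before and after Fit, at a noise level $\nu\ge\sigma$. With $z=Cq\nu^2$ and $\kappa=1/(2HT^2)$,*
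$$\tfrac14\|c(r)\|^2+\tfrac{T-1}2\|c(r^+)\|^2\le\|r\|^2-\|r^+\|^2+T\big(z+\kappa\max\{\|r\|^2,\|r^+\|^2\}\big).$$

*Proof.* The fresh blocks' noises and matrices are independent of $r$ and $\Phi$.

*Model F.* Write $d=\Sigma(\theta^*+\psi)$, where $|\psi|_\Sigma\le\nu\|\xi\|_2$, and put $\zeta=c(\psi)$. The optimality conditions are
$$c(r^++\psi)\le\lambda,\qquad\langle r^++\psi,r-r^+\rangle_\Sigma=\lambda\|w\|_1 .$$
So $\langle r^+,r-r^+\rangle_\Sigma$ is nonnegative if $\zeta\le\lambda$, and it is always at least $-|\psi|_\Sigma|r-r^+|_\Sigma$. It follows that
$$|r|_\Sigma^2-|r^+|_\Sigma^2\ge\tfrac12|r-r^+|_\Sigma^2-2|\psi|_\Sigma^2\,\mathbb I(\zeta>\lambda).$$
We also have $c(r^+)\le\lambda+\zeta$ and $c(r)^2\le2c(r^+)^2+2|r-r^+|_\Sigma^2$. Thus
$$\tfrac14c(r)^2+\tfrac{T-1}2c(r^+)^2\le|r|_\Sigma^2-|r^+|_\Sigma^2+\tfrac T2(\lambda+\zeta)^2+2|\psi|_\Sigma^2\,\mathbb I(\zeta>\lambda).$$
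Gaussian tail bounds give $\mathbb E\zeta^2\le Cq\nu^2$ and $\mathbb P(\zeta>\lambda)\le p^{-2}$. Since $\mathbb E|\psi|_\Sigma^4\le3p^2\nu^4$, the last two terms have total expectation at most $Tz$.

*Models R and D.* Consider one step from $b$, with residual $r$. The step does not depend on the scale of $\phi$, so take $|\phi|_\Sigma=1$. Put $h_\phi=|\phi|^2_{\widehat\Sigma}$, $c_\phi=\langle r,\phi\rangle_\Sigma$ and $\widehat c_\phi=\phi^\top(d-\widehat\Sigma b)$. For a standard normal $g$,
$$\widehat c_\phi-c_\phi=\begin{cases}\phi^\top(\widehat\Sigma-\Sigma)r+\nu\sqrt{h_\phi}\,g,&\text{Model R},\\ \phi^\top(\Sigma-\widehat\Sigma)b+\nu g,&\text{Model D}.\end{cases}$$

For $m\ge Cq$ and a fixed $w$, Bernstein's inequality bounds the $L^{4q}$ norm of $\phi^\top(\widehat\Sigma-\Sigma)w$ by $C|w|_\Sigma\sqrt{q/m}$. Since $mh_\phi\sim\chi_m^2$, the $L^{4q}$ norms of $h_\phi^{-1}-1$ and $h_\phi^{-1/2}-1$ are at most $C\sqrt{q/m}$.

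Let $\zeta$ be the maximum over $\phi$ of $|\widehat c_\phi/h_\phi-c_\phi|$ and $|\widehat c_\phi/\sqrt{h_\phi}-c_\phi|$. This is a maximum of at most $e^q$ variables. Bounding their $L^{2q}$ norms by Hölder's inequality gives
$$5\,\mathbb E\zeta^2\le Cq(\nu^2+\|r\|^2/m)\le z+\kappa\|r\|^2 .$$
Here we used (A.1), and in Model D also $\|b\|\le\|r\|+\sqrt2A$.

The selected $\phi$ has $|c_\phi|\ge c(r)-2\zeta$. After the step, the squared residual is
$$|r|_\Sigma^2-c_\phi^2+(\widehat c_\phi/h_\phi-c_\phi)^2\le|r|_\Sigma^2-\tfrac12c(r)^2+5\zeta^2 .$$
Let $r^{(i)}$ be the residual after $i$ steps, and put $x_i=\|r^{(i)}\|^2$. Then
$$x_{i+1}-x_i\le-\tfrac12\|c(r^{(i)})\|^2+z+\kappa x_i .$$
Multiply by $\mathbb P(I>i)=(1-1/T)^i$ and sum over $i\ge0$. The series converge because $(1+\kappa)(1-1/T)<1$. The left side sums to $\|r^+\|^2-\|r\|^2$. Since $\mathbb P(I>i)=(T-1)\mathbb P(I=i)$ for $i\ge1$, the claim follows. ∎

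### A.2 CONVERGENCE OF THE ALGORITHM

The next lemma is the main step. Each new residual is nearly $\mathcal D$-orthogonal to the average of the earlier ones. As a result, $\mathcal D$ of the average decays as $T^{-2}$.

**Lemma A.3.** *Let $\nu$ bound the noise levels in an epoch, and take $z=Cq\nu^2\ge\nu^2$. If the epoch starts with residual $r_1$ and ends with residual $r_{\rm out}$, then*
$$\|r_{\rm out}\|^2\le\tfrac12(1+1/H)^2\big(\|r_1\|^2+T^2z\big).$$

*Proof.* Let $r_t$ and $g_t$, for $1\le t\le T$, be the successive residuals of $F$ and $G$. Let $\tilde r_t$ and $\tilde g_t$ be the residuals after the null shift. Then $g_1=r_1$ and
$$(t+1)g_{t+1}=t\tilde g_t+r_{t+1}.$$
Write $c_t$ for the function $c$ at step $t$, and put $B^2=(1+1/H)(\|r_1\|^2+T^2z)$.

*Step 1: norms.* Let $B_0=\max_t\|r_t\|$. Lemmas A.1 and A.2 give $B_0^2\le\|r_1\|^2+T^2z+B_0^2/(2H)$, so $B_0\le B$. By induction, $\|g_t\|\le B$. We also have $\tau\le B$ and $T^2(z+\kappa B^2)\le B^2$.

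Put $\Delta_t=\|r_t\|^2-\|r_{t+1}\|^2+B^2/T$. Then $\sum_{t<T}\Delta_t\le2B^2$, and Lemma A.2 gives
$$\big(\|r_t\|^2-\|\tilde r_t\|^2\big)+\tfrac14\|c_t(\tilde r_t)\|^2+\tfrac{T-1}2\|c_t(r_{t+1})\|^2\le\Delta_t. \tag{A.3}$$
All three terms on the left are nonnegative.

*Step 2: approximate orthogonality.* Let $\tilde f$ be $\tilde r_t$ or $\tilde g_t$, and put $\beta=3B/T^2$. By Lemma A.1(3), a random element $\phi$ of $\Phi$ lies within $\beta$ of $\tilde f(\varepsilon)-\tilde f(\varepsilon')$ in $L^2$. Pointwise, $|\langle w,\phi\rangle_\Sigma|\le c_t(w)|\phi|_\Sigma$. Hence, for every $w$ with $\|w\|\le B$,
$$|\mathcal D(w,\tilde f)|\le\|c_t(w)\|\sqrt{2\mathcal D(\tilde f)}+2B\be_{}, \tag{A.4}$$
where the last term is $2B\beta$.

Taking $w=\tilde f=\tilde r_t$ gives $\mathcal D(\tilde r_t)\le2\|c_t(\tilde r_t)\|^2+4B\beta$. With Lemma A.1(1) and (A.3), we obtain $\mathcal D(r_t)\le8\Delta_t+4B\beta$ for $t<T$. Since $\mathcal D(r_T)\le B^2$ and $T\ge13$,
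$$\sum_{t\le T}\mathcal D(r_t)\le18B^2 .$$

*Step 3: the average.* Let $V_t=t^2\mathcal D(g_t)$ and $V=\max_tV_t$. Expand $\mathcal D(t\tilde g_t+r_{t+1})$, and use $\mathcal D(\tilde g_t)\le\mathcal D(g_t)$ and (A.4). This gives
$$V_{t+1}\le V_t+\mathcal D(r_{t+1})+2\|c_t(r_{t+1})\|\sqrt{2V_t}+4tB\beta .$$
By (A.3) and Cauchy–Schwarz, $\sum_{t<T}\|c_t(r_{t+1})\|\le2B$. Also $\sum_{t<T}4tB\beta\le6B^2$. Summing over $t$ gives $V\le24B^2+4B\sqrt{2V}$. Hence $V\le80B^2$, and
$$\mathcal D(g_T)\le80B^2/T^2 .$$

*Step 4: the part that does not depend on the signs.* The residual of $G^{\rm odd}$ is
$$f=\tfrac12\{g_T(\varepsilon,\xi,Z)-g_T(-\varepsilon,-\xi,Z)\}.$$
By convexity, $\|f\|\le B$ and $\mathcal D(f)\le\mathcal D(g_T)$. The function $\mathbb E_\varepsilon f$ is odd in $\xi$, so it has mean zero over $\xi$. With $\rho^2=1/2$, (A.2) and Lemma A.1(2) yield
$$\|r_{\rm out}\|^2\le\tfrac12\|\mathbb E_\varepsilon f\|^2+\|f-\mathbb E_\varepsilon f\|^2+\frac{B^2}R\le\Big(\frac12+\frac{80s}{\ell T^2}+\frac1{T^4}\Big)B^2 .$$
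Since $T^2\ge169Hs/\ell$, the right side is at most $\frac12(1+1/H)B^2$. ∎

Going backward through an epoch multiplies the noise variance by $2(1+1/(HT))^{T-1}$. So in epoch $e$ it is at most $C2^{H-e}\sigma^2$. The initial risk is $\mathbb E|\theta^*|_\Sigma^2\le2A^2$, and $(1+1/H)^{2H}$ is bounded. Iterating Lemma A.3, and using $q\le C\ell L$, we obtain
$$\|\widehat\theta-\theta^*\|^2\le C\big(2^{-H}A^2+HT^2q\sigma^2\big)\le C\Big(\frac{\sigma_0^2}n+H^2sL\,\sigma^2\Big). \tag{A.5}$$

### A.3 PROOFS OF THE MAIN RESULTS

Below, we may run the argument with $\eta$ replaced by a constant multiple of itself. It therefore suffices to bound each failure probability by such a multiple.

**Rounding.** Round each $a_j$ down to a multiple of $\delta$. In Model D, round $a_j\Sigma_{jj}$ instead. This moves $\theta^*$ by at most $\sqrt2\,s\delta=\sqrt2\,\eta\sigma_0/\sqrt n$ in $|\cdot|_\Sigma$. Given the signs, the Kullback–Leibler divergence between the two data laws is at most $\eta^2$, so their total variation distance is at most $\eta$. We may thus assume that the coefficients are rounded. Every change of at most $\ell$ signs is then a move.

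**Number of blocks.** In Model F the algorithm reads at most $J=HT$ blocks. In Models R and D, the number read is a sum of at most $HT$ geometric variables with mean $T$, drawn independently of the data and signs. With probability at least $1-\eta$ it is at most $J=\lceil HT^2/\eta\rceil$. On this event, $J$ blocks reproduce the algorithm analyzed above. Otherwise we output zero.

**Proof of Theorem 3.2.** Take $\ell=\lfloor s/\gamma^2\rfloor$, so that $T\le C\gamma\sqrt H$. The running time follows from (2.2).

In Model F, let $g_1,\dots,g_J$ be independent standard Gaussian vectors with average $\bar g$. Put $\sigma^2=J\sigma_0^2/n$ and $d_i=d^0+\sigma\Sigma^{1/2}(g_i-\bar g)$. These are independent blocks at level $\sigma$, and $\sigma^2\le C\gamma H^{3/2}\sigma_0^2/n$.

In Model R, split the sample into $J$ groups $(X_i,y_i)$ of size $m=\lfloor n/J\rfloor$. Put $d_i=X_i^\top y_i/m$ and $\widehat\Sigma_i=X_i^\top X_i/m$. Then $\sigma^2=\sigma_0^2/m\le C\gamma^2H^2\sigma_0^2/n$. The assumption on $n$ gives (A.1).

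In both cases, (A.5) and Markov's inequality give (3.1). ∎

**Proof of Theorem 3.1.** We may assume $n\ge Cs^5LH^9$, since otherwise the zero estimator meets the bound. Take $\ell=1$ and
$$m=\lfloor n/(C_1H^2T^7)\rfloor,\qquad\sigma^2=C_2HTA^2/m,$$
where $C_1$ and $C_2$ are large constants. Then (A.1) holds.

Pair up half of the observations $D_i\sim\mathcal N(\Sigma\theta^*,2\Sigma)$. The vectors $(D_i-D_{i'})/2$ form a pool of independent $\mathcal N(0,\Sigma)$ vectors that does not depend on the signs. Split the other half into $J$ groups. Each group mean has noise covariance at most $(CJ/n)\Sigma\preceq\sigma^2\Sigma$. Adding a scaled pool vector brings it to level $\sigma$ exactly. The matrices $\widehat\Sigma$ are also formed from the pool.

It remains to implement Operation 1. For each step, replicate and block, take fresh pool vectors forming an $m\times p$ matrix $Q$ and a vector $z_0$. For the null move use $W=\tau z_0$. For $u=(j,h)$, let $Q_j$ be column $j$. Choose $w\in\mathbb R^m$, as a function of $(Q_j,z_{0j})$, such that
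$$\|w\|_2=\tau,\qquad w^\top Q_j=h+\tau z_{0j},$$
and set $W=Q^\top w$. Given $(Q_j,z_{0j})$, the vector $W$ has law
$$\mathcal N\Big(\frac{h+\tau z_{0j}}{\Sigma_{jj}}\,\Sigma e_j,\ \tau^2\Big(\Sigma-\frac{\Sigma e_je_j^\top\Sigma}{\Sigma_{jj}}\Big)\Big). \tag{A.6}$$
Integrating over $z_{0j}\sim\mathcal N(0,\Sigma_{jj})$ gives $\mathcal N(\Sigma v_u,\tau^2\Sigma)$, as required.

Such a $w$ exists when $|h+\tau z_{0j}|\le\tau\|Q_j\|_2$. We always have $\tau^2\ge\sigma^2/(HT)=C_2A^2/m$ and $|h|\le4A$. So it suffices that $\|Q_j\|_2^2\ge m/4$ and $|z_{0j}|\le\sqrt m/4$. This holds for all $j$ and all $(Q,z_0)$ outside an event of probability $2np\,e^{-m/C}\le\eta$. For the analysis, draw $W$ from (A.6) whenever $w$ does not exist. That version satisfies Operation 1 exactly, and it agrees with the actual algorithm outside this event.

Using one more matrix $Q$ per replicate, set $\widehat v=(m-2)h\,e_j/\|Q_j\|_2^2$. This is unbiased for $v_u$, and
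$$\|\widehat v-v_u\|^2=2|v_u|_\Sigma^2/(m-4)\le\tau^2 .$$

In total we use at most $CHTRJm\le CH^2T^7m$ pool vectors, which are available when $C_1$ is large. Finally,
$$\sigma^2\le CH^3T^8A^2/n\le CH^7s^4A^2/n .$$
Apply (A.5), Markov's inequality, and a union bound over the $K-1$ directions. ∎

**Proof of Theorem 3.3.** Apply Algorithm 1 to half of the data. In Model F, obtain the two halves by the splitting construction above. Call a sign vector *good* if its conditional risk is at most twice the average risk in (A.5). At least half of the sign vectors are good. The mirrored estimator $\boldsymbol d\mapsto-F(-\boldsymbol d)$ has the same guarantee at the negative of each good vector.

For a radius $\varrho$, consider all $\varrho$-sparse vectors $v$ with entries in $\mathcal G$. For each, replace every $d$ by $d+\Gamma v$, run both estimators, and subtract $v$. Suppose the true signs are within Hamming distance $\varrho$ of a good vector or its negative. Then one candidate $b^*$ satisfies (3.1) with probability at least $1-2\eta$.

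For (b), take $\varrho=\lceil s/2\rceil$, since every sign vector is within $s/2$ of a given vector or its negative. For (a), take $\varrho=\min\{s,\lceil\sqrt{2sx}\,\rceil\}$. By the bounded differences inequality, at most an $e^{-x}$ fraction of the cube lies farther than this from a set of measure at least $1/2$. The number of candidates is at most $2(ep|\mathcal G|/\varrho)^\varrho$, which gives the stated times. Its logarithm is at most $CsL$.

Treat the other half of the data as one block, and let $\widehat\theta$ minimize $|b|_{\widehat\Sigma}^2-2d^\top b$ over the candidates. A Gaussian union bound gives, with probability at least $1-\eta$,
$$|\widehat\theta-\theta^*|_{\widehat\Sigma}^2\le|b^*-\theta^*|_{\widehat\Sigma}^2+C\sigma_0\sqrt{sL/n}\;|\widehat\theta-b^*|_{\widehat\Sigma}.$$
Hence $|\widehat\theta-\theta^*|_{\widehat\Sigma}\le|b^*-\theta^*|_{\widehat\Sigma}+C\sigma_0\sqrt{sL/n}$. In Model R we have $n\ge CsL$. So with probability at least $1-\eta$, the $\widehat\Sigma$- and $\Sigma$-errors of all candidates agree within a factor of two. ∎

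**Proof of Corollary 3.1.** Each machine sends its class means. Form $4\lfloor\alpha M\rfloor+1$ disjoint groups of machines, of the largest possible equal size. A group without Byzantine machines gives an instance of Model F with noise variance at most $C(1/N+\alpha/n)$. Apply Theorem 3.2 with $\gamma=\sqrt s$ to every group, and let $\epsilon^2$ be the resulting bound.

Fewer than a quarter of the groups contain a Byzantine machine. By Markov's inequality, with probability at least $1-4\eta$, at most another quarter miss the bound. So a strict majority of the estimates lie within $\epsilon$ of $\theta^*$. Select the estimate at the center of the smallest ball containing a strict majority, as in Nemirovski and Yudin [1983]. That ball has radius at most $2\epsilon$ and contains an accurate estimate, so the selected error is at most $3\epsilon$. Take a union bound over the directions. ∎

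**Proof of Corollary 3.2.** By Cauchy–Schwarz, $|\widehat\theta_j-\theta_j^*|\le\omega|\widehat\theta-\theta^*|_\Sigma$ for every $j$. This proves the first claim. In the noiseless case, add $\mathcal N(0,\sigma_0^2)$ noise to the responses and apply Theorem 3.2 with $\gamma=\sqrt s$. The assumption on $n$ gives $\epsilon\le\sigma_0$, so $2\omega\epsilon<a_{\min}$ and $S$ is recovered. Least squares on $S$ with the original responses then returns $\theta^*$. ∎
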